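# Speed and Accuracy of Local Probability Propagation in Binary Networks with Multiple Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiss showed that on a single loop of binary variables, one eigenvalue ratio $r$ determines how fast belief propagation converges, and that the error of the beliefs is $O(r)$. We determine how much of this relationship survives on an arbitrary graph.

We consider binary pairwise networks with positive potentials whose unwrapped networks forget their boundary. For attractive networks this means exactly that the fixed point is unique. Let $r$ be the largest eigenvalue ratio of a cycle at the fixed point, and let $d$ be the size of the largest bond (minimal edge cut) of the graph. On a connected graph with $k\ge2$ independent loops, we prove that the error is at most $27^k r^{1/d}$. On every such graph we construct attractive networks with a unique fixed point, $r\to0$, and error at least $r^{1/d}/(100d^2)$. The optimal exponent is therefore exactly $1/d$.

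We also construct attractive networks on $n\to\infty$ nodes with a unique fixed point and an asymptotic convergence factor of $\exp(-\Omega(n^{1/4}))$ per iteration, in which the error at one node tends to 1.

## 1 Introduction

Belief propagation (Pearl, 1988) is routinely run on networks with loops, where its error is hard to compute but its speed of convergence is easy to observe. Weiss (2000) found an exact connection between the two. For a single loop of binary nodes, let $\theta$ be the ratio of the second to the first eigenvalue of the matrix that carries a message around the loop. The messages converge by a factor $r=|\theta|$ per lap. The belief $b$ and the correct marginal $p$ satisfy

$$p=\frac{b+\theta(1-b)}{1+\theta},\qquad\text{so}\qquad |p-b|\le \frac r{1-r}. \tag{1}$$

On a single loop, then, rapid convergence certifies accuracy. Weiss raised the question of which of his results extend to multiple loops.

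For Gaussian networks, relations of this kind were obtained by Weiss and Freeman (2001) and Johnson et al. (2009). For discrete networks, there are error bounds based on spanning trees (Wainwright et al., 2003), on Gibbs measures (Taga and Mase, 2006), and on the self-avoiding walk tree of Weitz (2006) (Ihler, 2007; Mooij and Kappen, 2008; Shi et al., 2010). The closest is that of Ihler, who observes that his bound tends to be good when convergence is rapid. It is computed from the strengths of the potentials. The loop series (Chertkov and Chernyak, 2006; Sudderth et al., 2007; Watanabe and Fukumizu, 2009) gives the error exactly, as a sum over subgraphs. Recent guarantees derived from it assume that these terms decay with the size of the subgraph (Midha et al., 2026). To our knowledge, no earlier result bounds the error on a general binary network by the graph and the asymptotic rate alone, or determines the best such bound.

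Here we find the optimal exponent for every connected graph with at least two loops. We assume positive binary pairwise potentials, and convergence in the sense that Weiss proposed: the center of the unwrapped network becomes independent of its boundary. The exponent 1 in equation 1 must then be replaced by $1/d$, where $d$ is the size of the largest bond. It is $1/2$ for a figure eight, $1/3$ for $K_{2,3}$, and $1/\lfloor n^2/4\rfloor$ for the complete graph on $n\ge4$ nodes.

## 2 Formulation – loop ratios, bonds and forgetting

Let $G$ be a finite connected simple graph with $k=|E|-|V|+1\ge1$ independent loops. Its *largest bond* $d$ is the largest number of links joining two disjoint connected subgraphs. We have $d\ge2$, and deleting or contracting links cannot increase $d$.

A *network* on $G$ is a distribution over states $s_v\in\{0,1\}$ that is proportional to a product of positive node and link potentials. It is *attractive* if the states can be labelled so that $\Psi(0,0)\Psi(1,1)\ge\Psi(0,1)\Psi(1,0)$ on every link. Constant potentials are allowed. Messages are updated in parallel by the sum-product rule. At a fixed point with beliefs $b_v$, the error is

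$$\mathrm{Err}=\max_v|p_v(1)-b_v(1)|.$$

### 2.1 A normal form

Label the states so that the odds $o_v=b_v(1)/b_v(0)$ are at most 1. Put $\xi_v(1)=o_v^{-1/2}$ and $\xi_v(0)=-o_v^{1/2}$, so that $\xi_v$ has mean 0 and variance 1 under $b_v$. The reparameterization of Wainwright et al. (2003) writes the distribution in terms of the node and pair beliefs:

$$P(s)\propto\prod_v b_v\prod_{uv}\frac{b_{uv}}{b_ub_v}=\prod_v b_v\prod_{uv}(1+\kappa_{uv}\xi_u\xi_v). \tag{2}$$

Here $\kappa_{uv}\in(-1,1)$ is the correlation coefficient under $b_{uv}$. We call $w=\kappa_{uv}/\sqrt{o_uo_v}$ the *weight* of the link. The link's table, with rows indexed by $s_u$, is

$$\begin{pmatrix}1+wo_uo_v&1-wo_u\\ 1-wo_v&1+w\end{pmatrix},\qquad\text{positive iff}\quad -1<w<\frac1{\max(o_u,o_v)}. \tag{3}$$

We represent a message by the ratio of its components at states 1 and 0, divided by the same ratio at the fixed point. If $X$ is the product of the other messages entering $u$, then $u$ sends to $v$

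$$f(X)=\frac{1+o_uX+wo_u(X-1)}{1+o_uX-wo_uo_v(X-1)}. \tag{4}$$

Conversely, any odds and weights satisfying equation 3 define a network in which the all-ones messages form a fixed point with beliefs $b_v$.

For $w\ge0$, the function $f$ is nondecreasing, $f(X)/X$ is decreasing, and the denominator in equation 4 is at least 1. Hence

$$f(X)\text{ lies between }1\text{ and }X,\qquad |f(X)-1|\le2wo_u|X-1|,\qquad f(X)\le\frac{1+w}{1-wo_v}. \tag{5}$$

If also $X\ge1$, the numerator is at least $wo_uX$ and the denominator is at most $1+o_uX$. Hence

$$f(X)\ge \tfrac w2\min(1,o_uX). \tag{6}$$

Summing out a leaf in equation 2 simply deletes it. Summing out a node of degree two merges its two links, multiplies their values of $\kappa$, and composes their functions $f$.

### 2.2 Convergence and its rate

Take a cycle $C$, and treat the fixed-point messages that enter it as evidence. Passing a message along a link preserves the constant function and maps $\xi_u$ to $\kappa_{uv}\xi_v$. The ratio $\theta$ of this single loop is therefore $\prod_{e\in C}\kappa_e$. We define the *loop ratio*

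$$r=\max_C\prod_{e\in C}|\kappa_e|.$$

By equation 4, the Jacobian of the update at the fixed point is diagonally similar to the nonbacktracking matrix with weights $\kappa_e$. Let $\rho$ be the spectral radius of that matrix with weights $|\kappa_e|$. For attractive networks, $\rho$ is the asymptotic convergence factor per iteration. In general it is an upper bound on that factor. Restricting the matrix to one directed cycle shows that $r\le\rho^g$, where $g$ is the girth.

The *unwrapped network* of depth $t$ at $v$ is the tree of nonbacktracking walks from $v$ of length at most $t$, with the potentials copied. A network *forgets its boundary* if, for every $v$, the root marginals obtainable by adding arbitrary positive evidence at depth $t$ lie in an interval whose length tends to 0. No rate is assumed.

Forgetting implies convergence to a unique fixed point from every initialization (Tatikonda and Jordan, 2002). For attractive networks, uniqueness of the fixed point also implies forgetting. The update is monotone, so the messages are squeezed between the iterates started from $0$ and from $\infty$. These converge to the smallest and the largest fixed point.

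We ask two questions about networks that forget their boundary:

- On a given graph, does $r\to0$ force $\mathrm{Err}\to0$, however strong the potentials are?
- If so, what is the best exponent?

## 3 Intuition – how can fast convergence hide an error?

Let $a$ be a node whose belief in state 1 is a small number $\epsilon$. Join it by $d\ge3$ paths to a node $z$ that is on only when all the paths report that $a$ is on. Let $q\gg\epsilon$ be the true probability that both nodes are on. Belief propagation treats the $d$ reports as independent. It therefore gives $z$ a belief of order $q\epsilon^{d-1}$, and the loop ratio is of order $q\epsilon^{d-2}$.

If $q$ is too large, the overlooked configuration shows up as a second fixed point. Were $a$ believed to be on, each path would return a factor $q/\epsilon$. That belief sustains itself once $\epsilon(q/\epsilon)^{d-1}$ exceeds a constant. Just below this threshold we have $q^{d-1}\approx\epsilon^{d-2}$, and so $r\approx q^d$.

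Section 4 makes this precise and places the construction across a largest bond. Sections 5 and 6 show that no other arrangement gives a smaller exponent.

## 4 Networks with rapid convergence and large error

**Claim 1:** *On every connected graph with $k\ge2$ there is a sequence of attractive networks, each with a unique fixed point, such that $0<r\to0$ and*

$$\mathrm{Err}\ge\frac{r^{1/d}}{100d^2}.$$

*The case $d\ge3$.* Choose disjoint trees $T_1,T_2$ in $G$ joined by $d$ links. For $w\ge1$, put

$$m=d-1,\qquad \epsilon=\frac1{2w},\qquad \eta=\frac{(1+w)^{-(m-1/m)}}{8d^2w}.$$

Give the nodes of $T_1$ odds $\epsilon$, those of $T_2$ odds $\eta$, and any others odds 1. Give the $d$ joining links weight $w$, the tree links $\kappa=\lambda\in(0,1)$, and all other links weight 0.

In the largest fixed point all messages are at least 1. Let $x$ and $y$ be the largest messages sent along joining links into $T_2$ and into $T_1$, respectively. By equation 5, passing through a tree cannot amplify a product of messages. Thus

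$$x\le y^m,\qquad y-1\le2w\eta(x^m-1),\qquad x\le\frac{1+w}{1-w\eta}.$$

Put $\zeta=x^{1/m}$. Since $(1-w\eta)^{-m}\le2$,

$$\zeta-1\le2w\eta(\zeta^{m^2}-1)\le2w\eta\,m^2x^{m-1/m}(\zeta-1)\le\tfrac12(\zeta-1).$$

So $x=y=1$, and all messages equal 1. In the smallest fixed point, the corresponding minima satisfy $1-x\le m(1-y)\le2w\eta m^2(1-x)$, which gives the same conclusion. The fixed point is therefore unique for every $\lambda$.

As $\lambda\to1$, each tree becomes a single variable in equation 2, and $r$ tends to $r_0=w^2\epsilon\eta=(1+w)^{-(m-1/m)}/(16d^2)$. The four configurations have unnormalized probabilities

$$(1+\eta/2)^d,\qquad \epsilon(1-w\eta)^d,\qquad \eta2^{-d},\qquad q=\epsilon\eta(1+w)^d=\frac{(1+w)^{1+1/m}}{16d^2w^2}.$$

Their sum is less than 2, and $\eta\le q/4$. The limiting error on $T_2$ is thus at least $q/2-\eta\ge q/4$. Since $(m-1/m)/d=1-1/m$,

$$\frac q4\ge\frac{(1+w)^{-(1-1/m)}}{64d^2}\ge\frac{r_0^{1/d}}{64d^2}. \tag{7}$$

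For each $w$, take $\lambda$ sufficiently close to 1. Then let $w\to\infty$.

*The case $d=2$.* Give all nodes odds $\epsilon=1/(100w^3)$, where $w\ge1$. Give the links of a spanning tree $\kappa=\lambda$, two further links weight $w$, and the rest weight 0.

In the largest fixed point, let $x$ be the largest of the four messages on the two further links. Then $x\le4w$, and

$$x-1\le2w\epsilon(x^3-1)\le6w\epsilon x^2(x-1)\le0.96\,(x-1).$$

In the smallest fixed point, the minimum satisfies $1-x\le6w\epsilon(1-x)$. So the fixed point is unique.

We have $0<r\le w\epsilon$. As $\lambda\to1$, the two surviving configurations have unnormalized probabilities $(1+w\epsilon^2)^2$ and $q=\epsilon(1+w)^2$. The limiting error is at least $q/2-\epsilon\ge q/4\ge\sqrt{w\epsilon}/40$. We conclude as before. $\Box$

### 4.1 Illustrative examples

The limiting two-variable network for $d\ge3$ can be realized exactly on $K_{2,d}$. Give each middle node odds $\epsilon$. Join it to the first hub with $\kappa=3/4$, and to the second with weight $4w/3$. The uniqueness proof is unchanged. Here $\rho^4=(d-1)^2r$, so equation 7 gives

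$$\mathrm{Err}\ge\frac{\rho^{4/d}}{128d^2}. \tag{8}$$

Thus a loop of four nodes has error $O(\rho^4)$, while the five-node network $K_{2,3}$ can have error of order $\rho^{4/3}$.

Many copies of this network can make a belief completely wrong.

**Claim 2:** *There is a sequence of attractive networks on $n\to\infty$ nodes, each with a unique fixed point, such that $\rho\le\exp(-\Omega(n^{1/4}))$ and $\mathrm{Err}\to1$.*

Let $D$ be large and $\eta=2^{-D}/(4D^2)$. A *gadget* consists of a node $a$ of odds $1/2$ and a node $z$ of odds $\eta$, joined by $D$ links of weight 1, each subdivided as above. Take $D^3$ gadgets. Join every $z$, by a link of weight 1, to one central node of odds $1/D$. Then $n=\Theta(D^4)$.

The extreme fixed points are symmetric. Write $x,y,x',y'$ for the messages from $a$ to $z$, from $z$ to $a$, from the center to $z$, and from $z$ to the center.

In the largest fixed point, $x,x'\le2/(1-\eta)$. Hence $y-1\le2\eta\cdot2^{D+1}=D^{-2}$ and $x\le y^D\le e^{1/D}$. The products $X=x^{D-1}x'$ and $X=x^D$ are therefore at most 9. With $\mu=\max(\log x,\log x')$, both satisfy $X-1\le9\log X\le9D\mu$. So $\log y,\log y'\le18\eta D\mu$, and $\mu\le18\eta D^4\mu$. This forces $\mu=0$. In the smallest fixed point, $\mu=\max(1-x,1-x')$ satisfies $\mu\le2\eta D^4\mu$ by equation 5. The fixed point is unique.

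Every link at a node $z$ has $\kappa\le\sqrt\eta$. Any three consecutive links of a nonbacktracking walk include such a link. Hence $\rho\le D^3\eta^{1/6}=e^{-\Omega(D)}$.

In an isolated gadget, the true odds $\pi$ of $z$ lie between $1/(16D^2)$ and 1. Summing out the gadget multiplies the odds of the center by

$$f(\pi/\eta)\ge1+\frac{\pi-\eta}2\ge1+\frac1{64D^2}.$$

The true odds of the center are therefore at least $D^{-1}(1+1/(64D^2))^{D^3}$, which tends to infinity. Its believed odds are $1/D$. $\Box$

## 5 A matching bound for all networks that forget their boundary

**Claim 3:** *Consider a binary pairwise network with positive potentials, not necessarily attractive, on a connected graph with $k\ge1$ independent loops. If it forgets its boundary, then*

$$\mathrm{Err}\le27^k\,r^{1/d}\le27^k\rho^{g/d}.$$

By Claim 1, the exponent $1/d$ is optimal on every graph with $k\ge2$. By equation 8, the exponent $g/d$ is optimal on $K_{2,d}$ for $d\ge3$. The proof uses two lemmas.

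**Subnetwork lemma:** *If a network forgets its boundary, then the restriction of its normal form to any subgraph $H$ has only the all-ones fixed point.*

*Proof:* Suppose the restriction has a fixed point $x$ with $x_{u\to v}\ne1$. In the infinite unwrapped network at $v$, consider the subtree of walks that begin with $v,u$ and stay in $H$. Give its links, directed toward the root, the messages $x$. Give all other links the message 1. Equation 4 then holds at every link.

Cut the tree at any depth and turn the incoming messages into evidence. The root has odds $o_vx_{u\to v}$. With no added evidence it has odds $o_v$. This contradicts forgetting. $\Box$

The second lemma concerns multigraphs, in which parallel links and self-links are allowed. Each link $e$ has two *ends* $h$ and $\bar h$, and $v(h)$ is the node at $h$. Nodes have *costs* $A_v\ge0$. Links have *rewards* $W_e$, with $W_e\le A_{v(h)}$ at both ends. The cost of a subgraph $X$, which need not be induced, is

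$$c(X)=\sum_{v\in X}A_v-\sum_{e\in X}W_e.$$

Attaching a new leaf never lowers the cost. Consequently:

- (C1) A tree costs at least 0, and at least $W_e$ for every link $e$ that touches it.
- (C2) A subgraph with exactly one cycle costs at least as much as that cycle.

**Bond lemma:** *Let $H$ be such a multigraph, with all $W_e\ge0$ and largest bond at most $d$, where $d\ge2$. Suppose that $H$ contains a cycle, and that no subgraph containing a cycle is cheaper than $H$. Suppose also that the system*

$$0\le x_h\le W_e,\qquad x_{\bar h}\le W_e-A_{v(h)}+\sum_{h'\ne h\text{ at }v(h)}x_{h'}\qquad\text{(all ends }h\text{ of all links }e) \tag{9}$$

*has no nonzero solution. Then the least cost $L$ of a cycle satisfies $L\le d\,c(H)$.*

We prove this in section 6.

To prove Claim 3, fix a node $v_0$. In equation 2, repeatedly sum out leaves other than $v_0$. Then sum out the nodes of degree two other than $v_0$. This preserves the marginal at $v_0$ and the products of $\kappa$ around cycles. The resulting multigraph has $m$ links and $m-k+1$ nodes, and all nodes but $v_0$ have degree at least 3. So $2m\ge3(m-k)+1$, that is, $m\le3k-1$.

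Discard links of weight 0, and put

$$A_v=-\log o_v,\qquad W_e=\log(|w_e|/2).$$

Equation 3 gives $W_e\le A_v$ at both ends. Every cycle costs at least $\log(1/r)>0$. We first show that

$$c(S)\ge\tfrac1d\log(1/r)\quad\text{for every subgraph }S\text{ containing a cycle.} \tag{10}$$

Let $H$ be a cheapest such subgraph. If $H$ has a link with $W_e<0$, deleting that link must leave a forest. Then $H$ has exactly one cycle, and (C2) gives equation 10.

Otherwise $|w_e|\ge2$ on all of $H$, and so $w_e\ge2$ by equation 3. Let $x$ solve equation 9, and run belief propagation on $H$ with initial message $e^{x_h}$ arriving at each end $h$. By equation 6, the first update decreases no message. By monotonicity and boundedness, the iterates increase to a fixed point. This fixed point extends along the summed-out paths to a subgraph of $G$. The subnetwork lemma forces $x=0$, and the bond lemma gives equation 10.

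Now expand the product in equation 2, as in the loop series. For a nonempty set $S$ of links, regarded as a subgraph, put

$$t_S=\mathbb E\prod_{uv\in S}\kappa_{uv}\xi_u\xi_v,\qquad t'_S=\mathbb E\Big[(s_{v_0}-b_{v_0}(1))\prod_{uv\in S}\kappa_{uv}\xi_u\xi_v\Big],$$

where the expectations are under $\prod_vb_v$. The difference $\Delta=p_{v_0}(1)-b_{v_0}(1)$ satisfies $\Delta(1+\sum t_S)=\sum t'_S$. Since $|\Delta|\le1$, we get $|\Delta|\le\sum(|t_S|+|t'_S|)$.

Both terms vanish if $S$ has a leaf other than $v_0$, and hence whenever $S$ is a forest. For the other sets, use $|\mathbb E\xi_v^j|\le o_v^{1-j/2}$ for $j\ge1$, and $s_v-b_v(1)=\xi_v\sqrt{o_v}/(1+o_v)$. These give

$$|t_S|,\ |t'_S|\le\prod_{v\in S}o_v\prod_{e\in S}|w_e|=2^{|S|}e^{-c(S)}\le2^{|S|}r^{1/d}.$$

Summing over $S$ gives $|\Delta|\le2\cdot3^mr^{1/d}\le27^kr^{1/d}$. $\Box$

## 6 Proof of the bond lemma

Equation 9 is a belief revision (max-product) condition: it describes messages that keep all the nodes of $H$ switched on. We subsidize the nodes just enough for such messages to exist. The messages then express $c(H)$ as a sum of nonnegative terms. We find a cycle whose cost is bounded, term by term, by $d$ times that sum.

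Write $\chi(X)$ for the number of links of $X$ minus its number of nodes. An end is *free* for $X$ if its node is in $X$ but its link is not.

### 6.1 The least subsidy

Put $\delta_e=x_h+x_{\bar h}-W_e$. Minimize $\sum_v\gamma_v$ over real $x_h$ and nonnegative $\beta_v,\gamma_v$, subject to

$$x_h\le W_e,\qquad \delta_e\le\beta_{v(h)},\qquad A_v+\beta_v\le\gamma_v+\sum_{h\text{ at }v}x_h. \tag{11}$$

This linear program is feasible. Among its minimizers, choose one that maximizes $\sum x_h+\sum\beta_v$, a quantity bounded above on the set of minimizers. The third constraint is then an equality, since otherwise $\beta_v$ could be raised.

We always have $x_h-\delta_e=W_e-x_{\bar h}\ge0$. Call $h$ *sealed* if $x_h=\delta_e$, or equivalently $x_{\bar h}=W_e$. Then:

- (P) If $\delta_e<\beta_{v(h)}$, then $h$ is sealed.

Otherwise $x_{\bar h}$ and $\beta_{v(\bar h)}$ could both be raised by the same small amount. It follows that $\delta_e\ge0$: a negative value would seal both ends and give $\delta_e=W_e$.

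If $\gamma=0$, then $x$ solves equation 9, because $x_h\ge\delta_e\ge0$ and $\beta_{v(h)}-x_h\ge x_{\bar h}-W_e$. So $x=0$, all costs and rewards vanish, and the lemma is trivial. We therefore assume $\gamma\ne0$.

Writing $\gamma(X)=\sum_{v\in X}\gamma_v$, we have for every subgraph

$$c(X)=\gamma(X)+\sum_{e\in X}\delta_e-\sum_{v\in X}\beta_v+\sum_{h\text{ free for }X}x_h. \tag{12}$$

Let $y_h\ge0$ and $Y_v\ge0$ be optimal multipliers for the second and third constraints of the minimization, and put $y_e=y_h+y_{\bar h}$. Dual feasibility and complementary slackness give:

- (D1) $y_e\le Y_{v(h)}$, and $x_h=W_e$ if this inequality is strict.
- (D2) $\sum_{h\text{ at }v}y_h\le Y_v$, with equality if $\beta_v>0$.
- (D3) If $y_h>0$, then $\delta_e=\beta_{v(h)}$.
- (D4) If $\gamma_v>0$, then $Y_v=1$.

### 6.2 Levels

Let $U=\{v:Y_v>0\}$, and let $Z$ be the set of remaining nodes. By (D1), a link between $U$ and $Z$ has $x_h=W_e$ at its end in $U$. For $\sigma\ge0$, the *level* $G_\sigma$ is the subgraph of $H[U]$ formed by the nodes with $\beta_v>\sigma$ and the links with $\delta_e>\sigma$. The levels form a finite nested family.

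No component $Q$ of a level is a tree. Indeed, by (D1) and (D3), every end at a node of $Q$ with $y_h>0$ belongs to a link of $Q$. So (D2) gives $\sum_{v\in Q}Y_v\le\sum_{e\in Q}y_e$. If $Q$ were a tree, we could root it and bound each $y_e$ by $Y$ at the child. This would give the strict reverse inequality.

Hence $\chi(G_\sigma)\ge0$. Equation 12 for $H[U]$ gives

$$c(H)=c(H[Z])+\gamma(U)+\int_0^\infty\chi(G_\sigma)\,d\sigma.$$

By (D4), $\gamma(U)>0$. So $H[Z]$ is cheaper than $H$ and must be a forest.

We will contract certain links $uv$ with $u\ne v$, giving the merged node cost $A_u+A_v-W_{uv}$. This preserves $c(H)$, the inequalities $W_e\le A_v$, and the bound on bonds. By (C2) it cannot decrease $L$. It therefore suffices to prove $L\le d\,c(H)$ after contraction.

Contract each tree of $H[Z]$ to a node $z$. Put $\gamma_z=A_z\ge0$, $\beta_z=Y_z=0$, and $x_h=0$ at the ends at $z$. The links at $z$ now have $\delta_e=0$ and $W_e\le\gamma_z$. Equation 12, (D1) and (D2) still hold, and (P) holds within $H[U]$. Moreover,

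$$c(H)=\gamma(H)+\int_0^\infty\chi(G_\sigma)\,d\sigma. \tag{13}$$

### 6.3 The first cycle

Let $\Gamma$ be any subgraph containing a cycle. Call a link $uv$ *binding* if $y_e=\min(Y_u,Y_v)$. The binding links of $\Gamma$ with $Y_u=Y_v$ divide its nodes into connected *clusters*. By (D2), a cluster in $U$ has no more links than nodes, so it has at most one cycle. A cluster in $Z$ is a single node.

Build $\Gamma$ in stages. Add the clusters in order of increasing $Y$, each with its binding links to earlier clusters. Then add the remaining links one at a time. A missing link at a node already present is either not binding or leads to a node with larger $Y$. By (D1), every end in $\Gamma$ that is free for the current subgraph is therefore sealed.

Stop when the first cycle appears, and let $X$ be the component containing it. If the last step added a cluster, call it $K$. If it added a link, put $K=X$. In both cases $X$ consists of:

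- a connected subgraph $K$ with at most one cycle;
- disjoint trees $F_i$, possibly none, where $F_i$ is joined to $K$ by $m_i$ links and $1\le m_i\le d$.

Every end in $\Gamma$ that is free for $X$, or for an $F_i$, is sealed.

Keep one joining link for each $F_i$. If $K$ is a tree, keep a second one for some $F_i$ with $m_i\ge2$. This deletes $a_i\le m_i-1$ links at $F_i$ and leaves a connected subgraph with one cycle. By (C1) and (C2),

$$L\le c(X)+\sum_ia_i\,c(F_i),\qquad \sum_ia_i=\chi(X). \tag{14}$$

Suppose first that all levels are empty, so that $\beta=\delta=0$. Take $\Gamma=H$. Equations 12–14 give $L\le\gamma(X)+\sum a_i\gamma(F_i)\le d\,\gamma(H)=d\,c(H)$, as required.

Otherwise, let $\Gamma$ be what remains of the smallest nonempty level after leaves are repeatedly removed. Fix $X$, $K$ and the $F_i$ for this $\Gamma$.

### 6.4 Removing leaves

Suppose a level has a leaf $v$, with link $e=uv$. Then $\beta_v=\delta_e$, since no level has an isolated node. All other ends at $v$ in $H[U]$ are sealed, by (P). Contract $e$, and give the merged node the values $\beta_u$ and $\gamma_u+\gamma_v$.

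Equations 12 and 13 persist, and so does (P) within $H[U]$. Each level is either unchanged or has $e$ contracted, so it still has no tree component. The node $v$ is not in $\Gamma$, so $\Gamma$ and the values at its ends are unchanged.

By repeating this we may assume that every nonempty level has minimum degree at least 2, and that $\Gamma$ is the smallest one. We make no further use of the multipliers.

Call $S\subseteq H[U]$ *closed* if all its free ends in $H[U]$ are sealed. The subgraphs $X$ and $F_i$ are closed: section 6.3 covers the ends in $\Gamma$, and (P) covers the others. For closed $S$, equation 12 becomes

$$c(S)=\gamma(S)+W(S,Z)+\int_0^\infty n_\sigma(S)\,d\sigma. \tag{15}$$

Here $n_\sigma(S)$ is $\chi(S\cap G_\sigma)$ plus the number of ends in $G_\sigma$ that are free for $S$. The term $W(S,Z)$ is the total reward of the links from $S$ to $Z$. It is at most $\sum_z e(z,S)\gamma_z$, where $e(z,S)$ counts the links between $z$ and $S$.

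If $S\subseteq G_\sigma$, the rest of $G_\sigma$ splits into *bridges*, in Tutte's sense. A bridge is either a single link with both ends at $S$, or a component of $G_\sigma-V(S)$ together with its links to $S$. Its *feet* are its ends at $S$. Let $j(R)$ be the number of feet of a bridge $R$, and let $\varepsilon(R)$ be its number of links minus its number of inner nodes. Then

$$n_\sigma(S)=\chi(S)+\sum_Rj(R),\qquad \chi(G_\sigma)=\chi(S)+\sum_R\varepsilon(R). \tag{16}$$

A *tree bridge* is a single link, or a bridge whose inner component is a tree. It has $j\ge2$ and $\varepsilon=j-1$. Every other bridge has $\varepsilon\ge j$.

Suppose that $F\subseteq G_\sigma$ is a tree, $M\ge2$, and every tree bridge of $F$ in $G_\sigma$ has more than $M$ feet. Then

$$(M-1)\,n_\sigma(F)\le M\chi(G_\sigma). \tag{17}$$

Indeed, the right side minus the left side equals $\sum_R(M\varepsilon-(M-1)j)-1$. Each summand is nonnegative, and is at least 1 if $R$ has a foot. Some bridge has a foot, because $F$ is not a component.

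### 6.5 Comparing the costs

In each of three cases we bound $L$ and expand the bound by equation 15. By equation 13, it suffices to check two things: every $\gamma_v$ has coefficient at most $d$, and on every nonempty level the integrand is at most $d\chi(G_\sigma)$.

**Case 1: some $F=F_i$ has two links to one node $z\in Z$, and has no tree bridge with two feet in any level.**

Call the links $e_1,e_2$. By (C2), $L\le c(F)+\gamma_z-W_{e_1}-W_{e_2}$. A node of $F$ has coefficient 1, and a node $z'\in Z$ has coefficient at most $e(z',F)\le d$. Equation 17 with $M=2$ bounds the integrand.

**Case 2: Case 1 fails, and some $F=F_i$ has a tree bridge in some level.**

Let $M$ be the least number of feet of such a bridge, so that $2\le M\le d$. Let $G_*$ be the smallest level in which $F$ has a tree bridge $T$ with $M$ feet. Write $T^\circ$ for the inner part of $T$, and put $S=F\cup T$. This subgraph is closed, since (P) applies to the free ends at $T^\circ$. Deleting $M-2$ of the links at the feet gives

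$$L\le c(S)+(M-2)\,c(F).$$

Nodes of $U$ have coefficient at most $M-1$. A node $z\in Z$ has coefficient at most $(M-1)e(z,F)+e(z,T^\circ)$. If $M=2$ or $e(z,F)=0$, this equals $e(z,S)\le d$. Otherwise $e(z,F)=1$, because Case 1 fails. Then $F$ and $z$ form a connected subgraph joined to $T^\circ$ by at least $M+e(z,T^\circ)$ links, so the coefficient is again at most $d$.

Consider a nonempty level strictly smaller than $G_*$. All tree bridges of $F$ in it have more than $M$ feet. It contains no link or inner node of $T$, because the bridge containing one would be a tree bridge inside $T$. The integrand is thus $(M-1)n_\sigma(F)$, and equation 17 applies.

Now consider a level containing $G_*$. For each bridge of $S$, let $\phi$ and $\tau$ count its feet on $F$ and on $T^\circ$. We have $\chi(S)=M-2$ and $n_\sigma(F)=M-1+\sum_R\phi$. The integrand is therefore

$$M\chi(S)+\sum_R\big((M-1)\phi+\tau\big).$$

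By equation 16, it suffices to show $(M-1)\phi+\tau\le d\varepsilon$ for each bridge. This is clear when $\varepsilon\ge\phi+\tau$. A tree bridge with $\tau=0$ is a tree bridge of $F$, so $\phi\ge M$ and $(M-1)\phi\le M(\phi-1)\le d\varepsilon$. A tree bridge with $\tau\ge1$ has $\phi+\tau\ge2$, so

$$d\varepsilon-(M-1)\phi-\tau\ge\phi+(d-1)\tau-d\ge0.$$

**Case 3: neither case holds.**

Then no $F_i$ has a tree bridge in any level, and $e(z,F_i)\le1$ for all $z$ and $i$. We use equation 14.

Nodes of $K$ have coefficient 1, and nodes of $F_i$ have coefficient at most $m_i\le d$. A node $z\in Z$ has coefficient at most $e(z,K)+\sum m_i$, where the sum is over the $F_i$ adjacent to $z$. This counts links between $K$ and the connected subgraph formed by $z$ and those $F_i$. It is therefore at most $d$.

For a bridge of $X$, let $\tau$ count its feet on $K$, and $\phi_i$ its feet on $F_i$. Since $n_\sigma(F_i)=m_i-1+\sum_R\phi_i$, the integrand is at most

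$$\sum_ia_im_i+\sum_R\Big(\tau+\sum_im_i\phi_i\Big).$$

The first sum is at most $d\chi(X)$. By equation 16, it remains to show $\tau+\sum m_i\phi_i\le d\varepsilon$ for each bridge. Only tree bridges need an argument. For them the inequality reads

$$(d-1)\tau+\sum_i(d-m_i)\phi_i\ge d. \tag{18}$$

This holds if $\tau\ge2$. Suppose $\tau\le1$, and let $I=\{i:\phi_i>0\}$. The bridge has at least two feet and is not a bridge of a single $F_i$, so $\tau+|I|\ge2$.

Take the trees $F_i$ with $i\in I$ together with the bridge, omitting its link to $K$ if it has one. They form a connected subgraph, disjoint from $K$ and joined to it by at least $\tau+\sum_Im_i$ links. So $\tau+\sum_Im_i\le d$. The left side of equation 18 is therefore at least

$$d(\tau+|I|)-\Big(\tau+\sum_Im_i\Big)\ge2d-d=d.\qquad\Box$$

## 7 Discussion

Neither forgetting nor the restriction to binary nodes can simply be dropped from Claim 3.

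*Forgetting.* On any graph with $k\ge2$, use the second construction of Claim 1 with $\epsilon=w^{-3/2}$ and $w\to\infty$. The all-ones fixed point has $r\le w^{-1/2}\to0$, and its believed odds tend to 0. The true odds approach $\epsilon(1+w)^2/(1+w\epsilon^2)^2$ as $\lambda\to1$, and this tends to infinity.

*Binary nodes.* With larger alphabets, the relationship fails on a single loop. Let the states be $j$-bit words, with $j\ge2$. Let $B$ be the stochastic matrix that drops the first bit and appends a fair one, and let $\Pi$ be the uniform stochastic matrix. On a triangle, use the link matrix $\lambda B+(1-\lambda)\Pi$ once and $\lambda I+(1-\lambda)\Pi$ twice.

Their product is $\lambda^3B+(1-\lambda^3)\Pi$. Since $B^j=\Pi$, all its subdominant eigenvalues are zero, and the beliefs are uniform. The correct marginal is the diagonal of the product. As $\lambda\to1$, it concentrates on the two constant words.

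Two questions remain open. First, for networks that are not attractive, we assume forgetting and measure the rate with the unsigned weights $|\kappa_e|$. We have not determined the exponent when only uniqueness of the fixed point is assumed, or when the signed rate is used. Second, we do not know the best constant in Claim 3.

## 8 Conclusion

For binary pairwise networks that forget their boundary, rapid convergence does imply accuracy on every fixed graph, whatever the strength of the potentials. The linear relationship found by Weiss, however, is special to a single loop. On every connected graph with two or more loops, the optimal exponent is the reciprocal of the largest bond. When the graph has large bonds, very fast convergence to a unique fixed point is compatible with a belief that is almost entirely wrong.
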